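# A Computational Phase Transition for Diffusion Learning Over Competing Networks in Nonmonotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ATC-ITC strategy for competing networks, a team predicts its rival by ascending its own cost. This rule was designed for strongly monotone zero-sum games. We determine when it converges in general-sum games that need not be monotone. We consider any fixed number of teams whose smooth costs are strongly convex in their own strategies and concave in the others, or satisfy another prescribed curvature bound in the others. Cross-team weights are proportional to the step size $\mu$, and strategies may be relayed over any connected topology.

A semidefinite program in the link rates and curvature bounds defines a margin $m$, which does not involve the coupling strength of the game. If $m>0$, then in every such game and for small $\mu$, ATC-ITC approaches a unique point, called the inference equilibrium, with mean-square error $O(\mu)$. In dimension $d$, this point can be found to constant accuracy with $O(d\log d)$ cross-team bits. If $m<0$, every randomized protocol needs $2^{\Omega(d)}$ bits in the worst case to find an inference equilibrium to some constant accuracy. For teams with convexity modulus $\nu$ and concave dependence on their rivals that relay everything at a common total rate, the transition lies between $2\nu$ and $4\nu$ on every topology. The inference equilibrium is generally not a Nash equilibrium. We bound its Nash gap and show that, for two teams with equal moduli, no subexponential protocol improves the bound by more than a constant factor.

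## I. Introduction

Diffusion strategies allow a network of agents to minimize a common risk from streaming data [1]. When several networks compete, the risk of each also depends on the decisions of the others [2], [3]. We consider $T\ge2$ teams. Team $t$ has agent set $\mathcal N^{(t)}$ and seeks to solve

$$
\min_{x_t\in\mathbb R^{M_t}} J^{(t)}(x)\triangleq\sum_{k\in\mathcal N^{(t)}}p_kJ_k(x),\qquad J_k(x)\triangleq\mathbb E\,Q_k(x;\boldsymbol\xi_k).\tag{1}
$$

Here $x=\mathrm{col}\{x_1,\dots,x_T\}$, and the positive weights $p_k$ add up to one within each team.

Zhao, Cai and Sayed [3] introduced adapt-then-combine and infer-then-combine (ATC-ITC) for two teams joined by only a few links. An agent makes up for missing observations by supposing that the rival ascends the agent's own cost. They prove an $O(\mu)$ mean-square error for strongly monotone zero-sum games. For general-sum games they retain strong monotonicity, and also require either a cross-team link at every agent or access to the rival's gradient. They leave open weakly connected games with more teams and wider classes of costs.

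We keep the zero-sum inference rule even when the game is not zero-sum. Each team then works internally on a convex-concave saddle problem, and only the cross-team links can destabilize the network. Weak links therefore permit convergence in games where gradient play diverges, at the cost of a bias.

One would like to reduce this bias by strengthening the links, and to use a better algorithm once the recursion becomes unstable. Our main result is that no better algorithm exists. At exactly the link rates where ATC-ITC stops converging on all games of the class, the points it seeks become exponentially hard for every protocol to find.

### A. Related works

Competing diffusion was introduced in [2], and a multi-team setting is studied in [4]. Wei and Wang [5] compute the bias caused by inference in quadratic zero-sum games, including the regime where cross-team weights are comparable to the step size. Standard convergence results for multicluster games, such as [6], assume strong monotonicity.

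The closest positive results come from risk-averse game theory. Mazumdar, Panaganti and Shi [7] showed that general-sum games can be made tractable by giving each player an imagined adversary. For finite two-player games with divergence penalties, Zhang and Mazumdar [8] prove that $16\epsilon_1\epsilon_2\tau_1\tau_2>1$ suffices for weighted monotonicity of the resulting four-player game, where $\epsilon_t$ and $\tau_t$ measure regularization and risk aversion. That idea is theirs, and the sufficiency of our two-team condition is its Euclidean counterpart. Related robust equilibria appear in [9], [10]. We show that ATC-ITC creates such adversaries by itself, treat beliefs that are relayed between teams, and prove a matching impossibility result for every topology.

Weighted monotonicity goes back to Rosen [11], and weighted stability certificates for interconnections to work such as [12]. The use of duality to show that such certificates are necessary for robust stability is familiar from robust control [13]. Necessity for stability concerns one recursion, whereas our converse concerns all protocols.

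General concave games are PPAD-hard [14]. Communication lower bounds for fixed points and Nash equilibria were developed in [15]–[17]. We use the fixed-point lower bound of [17] as a black box. Our task is to embed it into games that lie arbitrarily close to the stability boundary.

### B. Contributions

The following results hold under the assumptions of Section III-A.

1. We prove mean-square stability of ATC-ITC whenever an explicit margin $m$ is positive (Theorem 1). Neither monotonicity of the game nor bounded gradient disagreement is required.
2. We prove an unconditional exponential communication lower bound whenever $m<0$ (Theorem 2). It holds for every fixed number of teams and every connected relay pattern.
3. We locate the transition through a spectral radius for direct links, and through an effective conductance for symmetric relay designs (Theorem 3).
4. We bound the Nash gap of the limit and show that, for two teams with equal moduli, the bound is optimal up to a constant factor (Theorem 4).

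**Notation.** Norms are Euclidean unless marked otherwise.

| Symbol | Meaning |
|---|---|
| $t,u,s$ and $k,\ell$ | Team indices and agent indices |
| $x_{-t}$ | Strategies of all teams other than $t$ |
| $\nabla_s$ | Gradient with respect to block $s$ |
| $z_{ts}$ | Copy of $x_s$ held by Team $t$ |
| $z_t$, $Z$ | $\mathrm{col}_s\{z_{ts}\}$ and $\mathrm{col}_t\{z_t\}$ |
| $E_t$ | Diagonal matrix equal to $I$ on block $t$ and $-I$ elsewhere |
| $\mathrm{sym}(G)$ | $(G+G^\top)/2$ |

## II. Network Model and Algorithms

### A. Network Model

Team $t$ mixes information internally with a combination matrix $A^{(t)}=[a_{\ell k}]$. An agent $k\in\mathcal N^{(t)}$ may also receive a copy of block $s\ne t$ from an agent $\ell$ of another team. It gives that copy the weight $\mu\bar c^{\,s}_{\ell k}$, where $\bar c^{\,s}_{\ell k}\ge0$ is fixed. We set $\bar c^{\,s}_{\ell k}=0$ if $\ell$ is a teammate or if $s=t$. Thus no team lets its rivals overwrite its own strategy.

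The *rate* at which Team $t$ receives block $s$ from Team $u$ is

$$
\rho^s_{tu}\triangleq\sum_{k\in\mathcal N^{(t)}}\sum_{\ell\in\mathcal N^{(u)}}p_k\bar c^{\,s}_{\ell k}.\tag{2}
$$

For each $s$, define the $T\times T$ Laplacian $L_s$ by $(L_sa)_t=\sum_u\rho^s_{tu}(a_t-a_u)$. Its row $s$ is zero.

The main theorems allow general rates. Two patterns will serve as special cases.

**Definition 1 (Direct links).** The links are direct if $\rho^s_{tu}=0$ for $u\ne s$. We then write $\rho_{ts}=\rho^s_{ts}$.

**Definition 2 (Full relaying).** The network uses full relaying if $\rho^s_{tu}=\rho_{tu}$ for all $s\ne t$. The total rate of Team $t$ is $\rho_t=\sum_u\rho_{tu}$.

The two patterns coincide when $T=2$.

### B. Algorithm Development

Each agent $k$ keeps a full profile $\boldsymbol z_{k,i}$ with blocks $\boldsymbol z^s_{k,i}$.

**Algorithm 1 (ATC-ITC for $T$ teams).** At iteration $i$, every $k\in\mathcal N^{(t)}$ computes

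$$
\begin{aligned}
\boldsymbol\psi_{k,i}&=\boldsymbol z_{k,i-1}-\mu E_t\widehat{\nabla J}_k(\boldsymbol z_{k,i-1})&&\text{(adapt and infer)}\\
\boldsymbol\phi_{k,i}&=\sum_{\ell\in\mathcal N^{(t)}}a_{\ell k}\boldsymbol\psi_{\ell,i}&&\text{(within team)}\\
\boldsymbol z^s_{k,i}&=\boldsymbol\phi^s_{k,i}+\mu\sum_{\ell}\bar c^{\,s}_{\ell k}\big(\boldsymbol\phi^s_{\ell,i}-\boldsymbol\phi^s_{k,i}\big)&&\text{(across teams).}
\end{aligned}\tag{3}
$$

For $T=2$, this is Algorithm 1 of [3] with each diagonal block of the inference matrix obtained by rescaling the columns of $A^{(t)}$. The Cournot experiment in [3] uses matrices of this form.

To first order in $\mu$, the team averages move along $-R$, where

$$
R(Z)\triangleq\mathrm{col}_t\{E_t\nabla J^{(t)}(z_t)\}+\mathcal LZ,\qquad(\mathcal LZ)_{ts}\triangleq\sum_u\rho^s_{tu}(z_{ts}-z_{us}).\tag{4}
$$

**Definition 3 (Inference equilibrium).** An inference equilibrium is a zero of $R$. Its played profile is $x=\mathrm{col}_t\{z_{tt}\}$.

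At such a point, each team plays an exact best response to its beliefs. With direct links and costs concave in $x_{-t}$, the equations $R(Z)=0$ are the saddle-point conditions for

$$
\min_{x_t}\max_{y_{-t}}\Big\{J^{(t)}(x_t,y_{-t})-\sum_{s\ne t}\frac{\rho_{ts}}2\|y_s-x_s\|^2\Big\}.
$$

Each team thus guards against deviations of its rivals, and does so less as the rates grow. With relays, the beliefs of different teams are coupled as well.

## III. Convergence Analysis

### A. Assumptions

**Assumption 1 (Within-team matrices).** Each $A^{(t)}$ is primitive and left-stochastic, with Perron vector $\{p_k\}_{k\in\mathcal N^{(t)}}$.

**Assumption 2 (Cross-team connectivity).** For every $s$, every team is reachable from $s$ along edges $u\to t$ with $\rho^s_{tu}>0$.

**Assumption 3 (Curvature).** There are $\nu_t>0$ and $\gamma_t\in\mathbb R$ such that $J^{(t)}-\frac{\nu_t}2\|x_t\|^2$ is convex in $x_t$, and $J^{(t)}+\frac{\gamma_t}2\|x_{-t}\|^2$ is concave in $x_{-t}$.

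**Assumption 4 (Smoothness).** Each $\nabla J_k$ is $L_f$-Lipschitz.

**Assumption 5 (Gradient noise).** Conditioned on the past, the gradient error of agent $k$ at iteration $i$ has mean zero and second moment at most $\sigma^2(1+\|\boldsymbol z_{k,i-1}\|^2)$.

Assumption 3 imposes no relation between the costs of different teams. The basic case is $\gamma_t=0$. Any smooth game with strongly convex own costs can be brought to this case by subtracting $\frac{L_f}2\|x_{-t}\|^2$ from $J^{(t)}$. This leaves its Nash equilibria unchanged, although it moves the inference equilibria.

We call $(T,\nu,\gamma,\rho)$ the *design*. Let $D_s$ be the diagonal matrix with entry $\nu_s$ in position $s$ and entry $\gamma_t$ in each position $t\ne s$. Put $G_s=D_s+L_s$. The *margin* of the design is

$$
m\triangleq\max_{\lambda\ge0,\ \sum_t\lambda_t=1}\ \min_s\ \lambda_{\min}\big(\mathrm{sym}(\Lambda G_s)\big),\qquad\Lambda=\mathrm{diag}(\lambda).\tag{5}
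$$

This is a semidefinite program. It involves neither $L_f$ nor the dimensions.

### B. Main Results

Assumptions 1–4 are in force throughout.

**Lemma 1.** *If $m>0$, there is a unique inference equilibrium $Z^\star$. If $m=0$, raising all $\nu_t,\gamma_t$ by any positive amount makes $m$ positive, and lowering them makes $m$ negative.*

**Theorem 1 (Mean-square stability).** *Let $m>0$, let Assumption 5 hold, and fix a deterministic initialization. There are $C,\mu_0>0$, independent of $\mu$ and $i$, such that for $0<\mu\le\mu_0$ and every $k\in\mathcal N^{(t)}$,*

$$
\mathbb E\|\boldsymbol z_{k,i}-z_t^\star\|^2\le C(1-\mu m/2)^i+C\mu.
$$

To compare Algorithm 1 with all other methods, we use a permissive model. Each team is a single party that knows its own $J^{(t)}$ exactly and has unlimited computing power. The design is public. The teams share randomness and may send one another arbitrary messages, whose total length in bits is the cost.

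Let $\mathcal G(d,L_f)$ be the class of games with all $M_t=d$ that satisfy Assumptions 3 and 4 and $\|\nabla J^{(t)}(0)\|\le1$. A protocol has *accuracy $\varepsilon$* if, with probability at least $2/3$, the teams output strategies $\hat x_t$ for which there is a $Z$ with

$$
\|R(Z)\|\le\varepsilon,\qquad\|\hat x_t-z_{tt}\|\le\varepsilon\quad\text{for all }t.\tag{6}
$$

**Corollary 1.** *Fix a design with $m>0$ and any $L_f$. For $0<\varepsilon\le1/2$, accuracy $\varepsilon$ is attainable on $\mathcal G(d,L_f)$ with $O(d\log(d/\varepsilon)\log(1/\varepsilon))$ bits.*

These three statements are proved in Appendix A. Our main result is their converse.

**Theorem 2 (Intractability beyond the threshold).** *Fix any design with $m<0$.*

*(a) There is a quadratic game satisfying the assumptions for which the noiseless recursion (3) has spectral radius greater than one for all sufficiently small $\mu>0$.*

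*(b) There are $L_f,\varepsilon>0$, depending only on the design, such that every randomized protocol with accuracy $\varepsilon$ on $\mathcal G(d,L_f)$ uses $2^{\Omega(d)}$ bits. This holds even under the promise that an inference equilibrium exists in a ball whose radius depends only on the design.*

The proof is in Appendix B. Duality gives a quadratic game whose inference equilibria form a $d$-dimensional subspace. We then show that small changes to two private costs can place an arbitrary Lipschitz fixed-point problem on that subspace. Because the changes can be arbitrarily small, the argument works for every negative margin.

We next locate the threshold. Under full relaying, let $\pi>0$ be the probability vector with $\sum_t\pi_t\rho_{tu}=\pi_u\rho_u$. Put $\omega_{tu}=\pi_t\rho_{tu}$, and define

$$
\mathcal E_s(a)\triangleq\sum_{t\ne s}\sum_u\omega_{tu}(a_t-a_u)^2+\sum_u\omega_{su}a_u^2,\qquad\kappa_s\triangleq\frac1{\pi_s}\min_{a_s=1}\mathcal E_s(a).\tag{7}
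$$

If node $s$ is split into a transmitting terminal and a receiving terminal, then $\pi_s\kappa_s$ is the effective conductance between them.

**Theorem 3 (Location of the threshold).**

*(a) Suppose the links are direct and $\gamma_t\ge0$. Let $\Gamma$ have zero diagonal and off-diagonal entries*

$$
\Gamma_{ts}=\frac{\rho_{ts}^2}{4\nu_t(\rho_{ts}+\gamma_t)}.
$$

*Then $m>0$ if the spectral radius of $\Gamma$ is below one, and $m<0$ if it is above one. For two teams with $\gamma_t=0$, the threshold is $\rho_{12}\rho_{21}=16\nu_1\nu_2$.*

*(b) Suppose the network uses full relaying and $\gamma_t=0$.*

1. *If $\rho_s<2\nu_s+\kappa_s$ for all $s$, then $m>0$. This holds on every topology when $\rho_s\le2\nu_s$ for all $s$.*
2. *If $\rho_s>4\nu_s$ for all $s$, then $m<0$.*
3. *If $\rho_{tu}=\rho_{ut}$ for all $t,u$, and $\rho_s<4\nu_s$ for all $s$, then $m>0$.*
4. *If the design is invariant under a transitive group of permutations of the teams, then $m$ has the sign of $2\nu_s+\kappa_s-\rho_s$. On the directed ring, the critical rate is $2\nu T/(T-1)$.*

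The proof is in Appendix C. Items 3 and 4 show that the constants $4$ and $2$ cannot be improved.

It remains to compare the limit with Nash equilibria. Let $x_t^+$ be the best response to $x_{-t}$, and set

$$
\mathrm{Gap}_t(x)=J^{(t)}(x)-J^{(t)}(x_t^+,x_{-t}),\qquad g_{ts}(x)=\nabla_sJ^{(t)}(x_t^+,x_{-t})\quad(s\ne t).
$$

Thus $g_{ts}$ is the marginal effect of Team $s$ on the optimal cost of Team $t$. Write $g_t=\mathrm{col}_{s\ne t}\{g_{ts}\}$ and $g=\mathrm{col}_t\{g_t\}$.

**Theorem 4 (Relation to Nash equilibria).** *In parts (a) and (b), let $m>0$, let $\lambda$ attain (5), and let $x^\star$ be the played profile of $Z^\star$.*

*(a) Every Nash equilibrium $x^\circ$ satisfies $\|x^\star-x^\circ\|\le\|g(x^\circ)\|/m$. In particular, $x^\star=x^\circ$ in a two-team zero-sum game.*

*(b) If $\gamma_t=0$ for all $t$, then $\sum_t\lambda_t\mathrm{Gap}_t(x^\star)\le\frac1{4m}\sum_t\lambda_t^2\|g_t(x^\star)\|^2$. If in addition the links are direct, then*

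$$
\mathrm{Gap}_t(x^\star)\le\sum_{s\ne t}\frac{\|g_{ts}(x^\star)\|^2}{4\rho_{ts}}.\tag{8}
$$

*(c) Let $T=2$, $\nu_t=1$ and $\gamma_t=0$. There is an absolute constant $c_0>0$ such that finding, with probability $2/3$, a profile with*

$$
\mathrm{Gap}_t(x)\le c_0\big(1+\|g_t(x)\|^2\big),\qquad t=1,2,
$$

*requires $2^{\Omega(d)}$ bits on the games of $\mathcal G(d,4)$ that have a Nash equilibrium.*

The proof is in Appendix D. In the setting of part (c), rates just below $4$ make the coefficient in (8) arbitrarily close to $1/16$. No subexponential protocol can reduce it to $c_0$, even with an additive error.

## IV. Examples

### A. A Nonmonotone Game

Take scalar strategies, equal rates $\rho$, and

$$
J^{(1)}=\tfrac\nu2x_1^2-\beta x_1x_2,\qquad J^{(2)}=\tfrac\nu2x_2^2-\beta x_1x_2.
$$

For $\beta>\nu$, gradient play is unstable at the unique Nash equilibrium $0$. On the subspaces $(z_{22},z_{21})=\pm(z_{11},z_{12})$, the map $R$ has matrices

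$$
\begin{bmatrix}\nu&-\beta\\ \beta\mp\rho&\rho\end{bmatrix}.
$$

Their traces are positive, and their determinants are $\beta^2\mp\beta\rho+\nu\rho$. Both determinants are positive for all $\beta$ exactly when $\rho<4\nu$. Weak links therefore stabilize this equilibrium at every coupling strength. At $\beta=2\nu$, stability is lost as soon as $\rho>4\nu$.

### B. Cournot Competition

Let $J^{(t)}=cx_t^2-x_t\big(P-w(x_1+x_2)\big)$ with $c,w,P>0$. Then $\nu_t=2(c+w)$ and $\gamma_t=0$. For equal rates $\rho<8(c+w)$, solving $R(Z)=0$ gives

$$
x_1^\star=x_2^\star=\frac P{2c+3w+w^2/\rho}.
$$

The Nash output is $P/(2c+3w)$. At $\rho=w$, the teams instead produce the joint-profit-maximizing output $P/(2c+4w)$, although neither uses the other's cost.

## V. Conclusion

For smooth games with prescribed curvature bounds, and cross-team weights proportional to the step size, one semidefinite margin governs both the stability of ATC-ITC and the communication complexity of inference equilibria. A positive margin gives convergence without monotonicity, and a negative margin rules out every subexponential protocol. We have not determined the complexity on the boundary $m=0$, the dependence of the lower bound on a growing number of teams, or the best constant in Theorem 4(c).

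## Appendix A: Proofs of Lemma 1, Theorem 1 and Corollary 1

### A. Proof of Lemma 1

Suppose $m\ge0$, and let $\lambda$ attain (5). We claim that $\lambda>0$. Otherwise, Assumption 2 gives $t,u,s$ with $\lambda_u=0<\lambda_t$ and $\rho^s_{tu}>0$. Then $\mathrm{sym}(\Lambda G_s)$ has a zero $(u,u)$ entry and a nonzero $(t,u)$ entry, so it is not positive semidefinite.

If $m=0$, raising all curvature constants by $\delta>0$ adds $\delta\Lambda\succ0$ to each matrix, and the margin becomes positive. If lowering them left a nonnegative margin, the same argument would make the original margin positive. This proves the second assertion.

Now let $m>0$, and write $\langle Z,Z'\rangle_\lambda=\sum_t\lambda_t\langle z_t,z_t'\rangle$. The signed gradient of a convex-concave function is monotone. Hence Assumption 3 gives, with $\delta=z-z'$,

$$
\big\langle E_t\big(\nabla J^{(t)}(z)-\nabla J^{(t)}(z')\big),\delta\big\rangle\ge\nu_t\|\delta_t\|^2+\gamma_t\|\delta_{-t}\|^2.
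$$

Multiply by $\lambda_t$, sum over $t$, add the contribution of $\mathcal L$, and group the terms by block $s$. The quadratic form for block $s$ has matrix $\Lambda G_s\otimes I$. Therefore

$$
\langle R(Z)-R(Z'),Z-Z'\rangle_\lambda\ge m\|Z-Z'\|^2\ge m\|Z-Z'\|_\lambda^2.\tag{9}
$$

A continuous strongly monotone map has exactly one zero [18, Theorem 2.3.3]. ∎

### B. Proof of Theorem 1

We use the usual decomposition into centroid and disagreement [1]. Throughout, $\mu\le1$, and $C$ denotes constants independent of $\mu$ and $i$.

Stack the agents' iterates into $\boldsymbol{\mathcal Z}_i$. Let $\mathcal A^\top$ be the within-team combination operator, $\mathcal S$ the stacked signed local gradients, and $I-\mu\mathcal C$ the last step of (3). Then

$$
\boldsymbol{\mathcal Z}_i=\mathcal A^\top\boldsymbol{\mathcal Z}_{i-1}-\mu F_\mu(\boldsymbol{\mathcal Z}_{i-1})-\mu\boldsymbol n_i,\qquad F_\mu(\mathcal Z)=\mathcal C\mathcal A^\top\mathcal Z+(I-\mu\mathcal C)\mathcal A^\top\mathcal S(\mathcal Z).
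$$

The noise $\boldsymbol n_i$ has conditional mean zero and conditional second moment at most $C(1+\|\boldsymbol{\mathcal Z}_{i-1}\|^2)$.

Let $\mathcal P$ take the Perron average within each team, and let $\mathcal U$ copy each team's profile to all its agents. Assumption 1 and (2) give

$$
\mathcal P\mathcal U=I,\qquad\mathcal P\mathcal A^\top=\mathcal P,\qquad\mathcal A^\top\mathcal U=\mathcal U,\qquad\mathcal PF_0(\mathcal UZ)=R(Z).\tag{10}
$$

Put $\boldsymbol a_i=\mathcal P\boldsymbol{\mathcal Z}_i-Z^\star$ and $\boldsymbol b_i=(I-\mathcal U\mathcal P)\boldsymbol{\mathcal Z}_i$. By primitivity, $\mathcal A^\top-\mathcal U\mathcal P$ has spectral radius below one. Choose an inner-product norm $\|\cdot\|_*$ in which its operator norm is at most some $\beta\in(0,1)$. Set $A_i=\mathbb E\|\boldsymbol a_i\|_\lambda^2$ and $B_i=\mathbb E\|\boldsymbol b_i\|_*^2$.

The disagreement satisfies

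$$
\boldsymbol b_i=(\mathcal A^\top-\mathcal U\mathcal P)\boldsymbol b_{i-1}-\mu(I-\mathcal U\mathcal P)\big(F_\mu(\boldsymbol{\mathcal Z}_{i-1})+\boldsymbol n_i\big).
$$

The map $F_\mu$ has linear growth, uniformly in $\mu$. Convexity of the squared norm therefore gives

$$
B_i\le\beta B_{i-1}+C\mu^2(1+A_{i-1}+B_{i-1}).\tag{11}
$$

By (10) and the Lipschitz property, the centroid error satisfies

$$
\boldsymbol a_i=\boldsymbol a_{i-1}-\mu R(Z^\star+\boldsymbol a_{i-1})-\mu\boldsymbol e_i-\mu\mathcal P\boldsymbol n_i,
$$

where $\boldsymbol e_i$ is determined by the past and $\|\boldsymbol e_i\|\le C(\|\boldsymbol b_{i-1}\|+\mu+\mu\|\boldsymbol a_{i-1}\|)$. Expand the square, and use (9) and $2|\langle a,e\rangle_\lambda|\le m\|a\|_\lambda^2+\|e\|_\lambda^2/m$. This yields

$$
A_i\le(1-\mu m+C\mu^2)A_{i-1}+C\mu B_{i-1}+C\mu^2.\tag{12}
$$

For small $\mu$, adding (11) and (12) gives

$$
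A_i+B_i\le(1-\mu m/2)(A_{i-1}+B_{i-1})+C\mu^2.
$$

The theorem follows by iteration, since $\boldsymbol{\mathcal Z}_i-\mathcal UZ^\star=\mathcal U\boldsymbol a_i+\boldsymbol b_i$. ∎

### C. Proof of Corollary 1

By (9), $\|Z^\star\|\le\sqrt T/m$. Also, $Z\mapsto Z-\tau R(Z)$ is a contraction in $\|\cdot\|_\lambda$ for some $\tau>0$. Both $\tau$ and the contraction factor depend only on the design and $L_f$.

The teams run this iteration from zero, rounding transmitted profiles to Euclidean precision $c\varepsilon$ for a small constant $c$. The iterates remain bounded and are within $\varepsilon$ of $Z^\star$ after $O(\log(1/\varepsilon))$ steps. Each step uses $O(d\log(d/\varepsilon))$ bits. ∎

## Appendix B: Proof of Theorem 2

We use two published results. The first is stated after scaling the unit cube by $d^{-1/2}$, which turns the normalized norm of [17] into the Euclidean norm. Let $\Omega=[0,d^{-1/2}]^d$, a subset of the unit ball.

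**Fact 1 (Mean Brouwer problem [17, Corollary 1.3]).** *There are absolute constants $L_0,\varepsilon_0>0$ with the following property. Two parties receive $L_0$-Lipschitz maps $f_1,f_2:\Omega\to\Omega$, one each. Put $f=(f_1+f_2)/2$. Finding $w\in\Omega$ with $\|w-f(w)\|\le\varepsilon_0$ has randomized communication complexity $2^{\Omega(d)}$.*

**Fact 2 (Wells's extension theorem [19], see also [20]).** *Let $X\subset\mathbb R^n$, $\varphi:X\to\mathbb R$, $G:X\to\mathbb R^n$ and $L>0$. Suppose that for all $a,b\in X$,*

$$
\varphi(b)\le\varphi(a)+\tfrac12\langle G(a)+G(b),b-a\rangle+\tfrac L4\|a-b\|^2-\tfrac1{4L}\|G(a)-G(b)\|^2.
$$

*Then some $h:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient satisfies $h=\varphi$ and $\nabla h=G$ on $X$.*

### A. Key Lemmas

Lemmas 2 and 3 concern scalar strategies. There, $\mathcal L$ and $E=\mathrm{blkdiag}(E_t)$ are $T^2\times T^2$ matrices acting on arrays $v=(v_{ts})$ with blocks $v_t\in\mathbb R^T$. Define

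$$
q_t(v)=\nu_tv_{tt}^2+\gamma_t\sum_{s\ne t}v_{ts}^2+\langle v_t,(\mathcal Lv)_t\rangle=\sum_{s,u}(G_s)_{tu}v_{ts}v_{us}.
$$

**Lemma 2 (Dual certificate).** *The margin is negative if and only if some entrywise positive array $v$ satisfies $q_t(v)<0$ for every $t$.*

*Proof.* We have $\sum_t\lambda_tq_t(v)=\sum_sv_{\cdot s}^\top\Lambda G_sv_{\cdot s}$. If such a $v$ exists, this sum is negative for every $\lambda$ in the simplex, so $m<0$.

Conversely, the inner minimum in (5) equals the minimum of $\sum_s\mathrm{tr}(\Lambda G_sX_s)$ over matrices $X_s\succeq0$ with $\sum_s\mathrm{tr}X_s=1$. By the minimax theorem, there are such matrices with $\sum_s(G_sX_s)_{tt}\le m<0$ for all $t$.

Put $v_{ts}=\sqrt{(X_s)_{tt}}$. Then $(X_s)_{ut}\le v_{us}v_{ts}$, and the off-diagonal entries of $G_s$ are nonpositive. Hence $q_t(v)\le\sum_s(G_sX_s)_{tt}<0$. A small perturbation makes all entries of $v$ positive. ∎

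**Lemma 3 (A degenerate quadratic game).** *If $m<0$, there are $\theta>0$ and symmetric $T\times T$ matrices $H_t$ with the following properties.*

1. *We have $(H_t)_{tt}\ge\nu_t+\theta$, and the principal submatrix of $H_t$ on the other indices is $\preceq-(\gamma_t+\theta)I$.*
2. *The kernel of $K=\mathrm{blkdiag}(H_t)+E\mathcal L$ is spanned by a positive array $v$.*
3. *If $y\ne0$ and $y^\top K=0$, then no block $y_t$ is a multiple of $v_t$.*

*Proof. Step 1: a singular matrix.* Take $v$ from Lemma 2 and put $\alpha_t=-q_t(v)/\|v_t\|^2>0$. Define a symmetric matrix $H_t^0$ whose only nonzero entries are, for $s\ne t$,

$$
(H_t^0)_{tt}=\nu_t+\alpha_t,\qquad(H_t^0)_{ss}=-(\gamma_t+\alpha_t),\qquad(H_t^0)_{st}=(H_t^0)_{ts}=\frac{(\gamma_t+\alpha_t)v_{ts}+(\mathcal Lv)_{ts}}{v_{tt}}.
$$

For $s\ne t$, we get $(H_t^0v_t)_s=(\mathcal Lv)_{ts}$. Since $(\mathcal Lv)_{tt}=0$, we also get

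$$
(H_t^0v_t)_t=\frac{q_t(v)+\alpha_t\|v_t\|^2}{v_{tt}}=0.\tag{13}
$$

Thus $K_0=\mathrm{blkdiag}(H_t^0)+E\mathcal L$ satisfies $K_0v=0$.

Let $\Pi_t$ be the orthogonal projection onto $v_t^\perp$. Put $\Pi=\mathrm{blkdiag}(\Pi_t)$ and $K(c)=K_0+c\Pi$. Then $K(c)v=0$ for every $c$.

*Step 2: properties 2 and 3 hold for large $c$.* Let $B$ be the $T^2\times T$ matrix whose column $t$ equals $v_t$ on block $t$ and vanishes elsewhere. The matrix $\hat K=B^\top K_0B$ satisfies $\hat K\mathbf 1=0$, and

$$
\hat K_{tu}=\sum_s\rho^s_{tu}v_{ts}v_{us}\ge0\qquad(t\ne u).
$$

By Assumption 2, $\hat K$ generates an irreducible Markov chain. Its left kernel is therefore spanned by a positive vector $\hat\pi$.

Let $c\to\infty$ along any sequence, and choose unit left null vectors $y(c)$ of $K(c)$. The equation $K_0^\top y(c)+c\Pi y(c)=0$ gives $\Pi y(c)\to0$. Since $B^\top\Pi=0$, it also gives $B^\top K_0^\top y(c)=0$. Every limit point thus has the form $Ba$ with $\hat K^\top a=0$, and is a nonzero multiple of the positive array $B\hat\pi$.

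Consequently, for large $c$, every nonzero left null vector has nonzero entries of a single sign. A subspace of dimension two contains a nonzero vector with a zero entry, so the left kernel is one-dimensional. Let $y>0$ span it. Column $(t,t)$ of $y^\top K(c)=0$ reads

$$
\big((H_t^0+c\Pi_t)y_t\big)_t+\sum_{u\ne t}\rho^t_{ut}y_{ut}=0.
$$

The sum is positive by Assumption 2. If $y_t$ were a multiple of $v_t$, the first term would vanish by (13). Hence $\Pi_ty_t\ne0$ for every $t$.

*Step 3: transfer to small $c$.* Fix a large $c_1$ as in Step 2. Some row of the adjugate of $K(c_1)$ is nonzero. Let $\tilde y(c)^\top$ be that row of the adjugate of $K(c)$. It is polynomial in $c$, and $\tilde y(c)^\top K(c)=0$ because $\det K(c)=0$.

Each polynomial $\Pi_t\tilde y_t(c)$ is nonzero at $c_1$, so it has finitely many zeros. Put $\theta=\frac12\min_t\alpha_t$, and choose $c\in(0,\theta]$ outside these zeros. At this $c$ the adjugate is nonzero, so $K(c)$ has a one-dimensional kernel. The matrices $H_t=H_t^0+c\Pi_t$ have all three properties. ∎

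Changing a cost can only add a gradient field, whereas the fields in Fact 1 are arbitrary. Property 3 and the next lemma remove this obstacle.

**Lemma 4 (Arbitrary fields as normal derivatives).** *Let $a,b\in\mathbb R^T$ be nonzero and orthogonal, and let $V:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz with $L>0$. There is a function $h:\mathbb R^{Td}\to\mathbb R$ whose gradient is $L\|b\|/\|a\|$-Lipschitz and satisfies $\nabla h(a\otimes w)=b\otimes V(w)$ for all $w$.*

*Proof.* Apply Fact 2 on $X=\{a\otimes w:w\in\mathbb R^d\}$, with $\varphi=0$ and $G(a\otimes w)=b\otimes V(w)$. The inner product in its hypothesis vanishes because $a\perp b$. What remains is exactly the Lipschitz bound on $G$. ∎

For an instance of Fact 1, let $P_\Omega$ be the Euclidean projection onto $\Omega$, and define

$$
V_j(w)=\tfrac12\big(w-f_j(P_\Omega w)\big),\qquad V(w)=V_1(w)+V_2(w)=w-f(P_\Omega w).
$$

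These maps are $(1+L_0)$-Lipschitz, and $\|V(w)-w\|\le1$. Since $P_\Omega$ is nonexpansive and fixes $f(P_\Omega w)$,

$$
\|P_\Omega w-f(P_\Omega w)\|\le\|V(w)\|.\tag{14}
$$

The last lemma is a Lyapunov–Schmidt reduction whose constants do not depend on $d$.

**Lemma 5 (Reduction to the kernel).** *Let $K\in\mathbb R^{n\times n}$ have kernel spanned by $v\neq0$ and left kernel spanned by $y$. Let $\Psi:\mathbb R^{nd}\to\mathbb R^{nd}$ be $C_0$-Lipschitz with $\|\Psi(0)\|\le C_0$, and suppose that*

$$
(y^\top\otimes I)\Psi(v\otimes w)=V(w)\quad\text{for all }w.\tag{15}
$$

*Put $\Phi(Z)=(K\otimes I)Z+\eta\Psi(Z)$. There are $C,\eta_0>0$, depending only on $K,v,y,C_0$, such that for $0<\eta\le\eta_0$:*

1. *The map $\Phi$ has a zero.*
2. *If $\|\Phi(Z)\|\le\eta^2(1+\|Z\|)$, then $Z=v\otimes w+\Delta$ with $\|w\|\le2$, $\|\Delta\|\le C\eta$ and $\|V(w)\|\le C\eta$.*

*Proof.* Write $Z=v\otimes w+\Delta$ with $(v^\top\otimes I)\Delta=0$.

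For the second claim, the smallest nonzero singular value of $K$ gives

$$
\|\Delta\|\le C\|(K\otimes I)Z\|\le C\big(\|\Phi(Z)\|+\eta\|\Psi(Z)\|\big)\le C\eta(1+\|w\|+\|\Delta\|).
$$

For small $\eta$, this implies $\|\Delta\|\le C\eta(1+\|w\|)$. Next, $(y^\top\otimes I)\Phi(Z)=\eta(y^\top\otimes I)\Psi(Z)$. Together with (15), this gives

$$
\|V(w)\|\le C\|\Delta\|+C\|\Phi(Z)\|/\eta\le C\eta(1+\|w\|).
$$

Since $\|V(w)\|\ge\|w\|-1$, we obtain $\|w\|\le2$ for small $\eta$. The other two bounds follow.

For the first claim, let $K^\dagger$ be the pseudoinverse, whose range is $v^\perp$. Consider the continuous map

$$
(w,\Delta)\mapsto\Big(w-(y^\top\otimes I)\Psi(Z),\ -\eta(K^\dagger\otimes I)\Psi(Z)\Big)
$$

on the compact convex set where $\|w\|\le2$, $\|\Delta\|\le\sqrt\eta$ and $(v^\top\otimes I)\Delta=0$. By (15), its first component has norm at most $1+C\sqrt\eta$. Its second has norm at most $C\eta$. For small $\eta$ the set is mapped into itself, so Brouwer's theorem gives a fixed point.

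At that point $(y^\top\otimes I)\Psi(Z)=0$, so $\Psi(Z)$ lies in the range of $K\otimes I$. Hence $(K\otimes I)\Delta=-\eta\Psi(Z)$, which means $\Phi(Z)=0$. ∎

### B. Main Proof

Take $H_t,K,v,y,\theta$ from Lemma 3. In both parts, all agents of Team $t$ receive the same cost $J^{(t)}$.

*Part (a).* Use scalar strategies and $J^{(t)}(z)=\frac12z^\top(H_t-\theta E_t)z$. Assumption 3 holds by property 1. The map $R$ is the matrix $EK-\theta I$, so $Rv=-\theta v$.

The noiseless iteration matrix is $\mathcal A^\top-\mu F_0+O(\mu^2)$. The eigenvalue $1$ of $\mathcal A^\top$ is semisimple, with spectral projection $\mathcal U\mathcal P$. By first-order perturbation theory [21, Chapter II, §2.3], it splits into eigenvalues $1-\mu\zeta+o(\mu)$, where $\zeta$ ranges over the eigenvalues of $\mathcal PF_0\mathcal U$. This matrix equals $R$ by (10). One eigenvalue is therefore $1+\mu\theta+o(\mu)$.

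*Part (b).* Let $f_1,f_2$ be an instance of Fact 1. For $t=1,2$, property 3 allows us to define

$$
b_t=\Pi_ty_t/\|\Pi_ty_t\|^2,\qquad\text{so that }\ b_t\perp v_t\ \text{ and }\ \langle y_t,b_t\rangle=1.
$$

Lemma 4 gives $h_t$ with $\nabla h_t(v_t\otimes w)=b_t\otimes V_t(w)$. The function $h_t$ depends only on $f_t$ and the design. Put $h_t=0$ for $t>2$, and define

$$
J^{(t)}(z)=\tfrac12z^\top(H_t\otimes I_d)z+\eta h_t(z).\tag{16}
$$

Both $\|\nabla h_t(0)\|$ and the Lipschitz constant of $\nabla h_t$ are bounded independently of $d$ and of the instance. For a sufficiently small constant $\eta$, the map $\eta\nabla h_t$ is $\theta$-Lipschitz and has norm at most one at the origin. By property 1, the game then belongs to $\mathcal G(d,L_f)$ with $L_f=\max_t\|H_t\|+\theta$.

Put $\Psi(Z)=\mathrm{col}_t\{\nabla h_t(z_t)\}$. Then

$$
(y^\top\otimes I)\Psi(v\otimes w)=\sum_{t=1}^2\langle y_t,b_t\rangle V_t(w)=V(w),
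$$

so Lemma 5 applies. Moreover, $\Phi=(E\otimes I)R$, and hence $\|\Phi(Z)\|=\|R(Z)\|$. The game thus has an inference equilibrium, and every such equilibrium has norm at most $2\|v\|+C\eta$.

Set $\varepsilon=\eta^2$, and suppose a protocol achieves (6). By Lemma 5, the vector $\hat w=\hat x_1/v_{11}$ lies within $C\eta$ of a point $w$ with $\|V(w)\|\le C\eta$. Since $V$ is Lipschitz, choosing $\eta$ small enough gives $\|V(\hat w)\|\le\varepsilon_0/2$. All restrictions on $\eta$ depend only on the design.

The holder of $f_1$ can simulate Team 1, and the holder of $f_2$ can simulate all other teams. With $O(d\log d)$ further bits, the first party announces a rounding $w'$ of $\hat w$ with $\|V(w')\|\le\varepsilon_0$. By (14), $P_\Omega w'$ solves the instance. Fact 1 shows that the protocol uses $2^{\Omega(d)}$ bits. ∎

## Appendix C: Proof of Theorem 3

*Part (a).* For $\lambda>0$, we have

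$$
a^\top\Lambda G_sa=\lambda_s\nu_sa_s^2+\sum_{t\ne s}\lambda_t\big[(\rho_{ts}+\gamma_t)a_t^2-\rho_{ts}a_ta_s\big].
$$

Completing squares shows that this form is positive definite exactly when $\lambda_s\nu_s>\sum_t\lambda_t\nu_t\Gamma_{ts}$. The matrix $\Gamma$ is irreducible by Assumption 2. Let $r$ be its spectral radius.

If $r<1$, choose $(\lambda_t\nu_t)_t$ to be a left Perron vector of $\Gamma$. All the forms are then positive definite, so $m>0$.

If $r>1$, let $(v_{tt}^2)_t$ be a right Perron vector, with $v_{tt}>0$. For $s\ne t$, put $v_{ts}=\rho_{ts}v_{ss}/(2(\rho_{ts}+\gamma_t))$. Then $q_t(v)=\nu_tv_{tt}^2(1-r)<0$, and Lemma 2 gives $m<0$.

*Part (b).* Take $\lambda=\pi$. Stationarity gives $\sum_{t,u}\omega_{tu}(a_t^2-a_u^2)=0$. Combining this with $2a_t(a_t-a_u)=(a_t-a_u)^2+a_t^2-a_u^2$, we obtain

$$
2a^\top\Lambda G_sa=\pi_s(2\nu_s-\rho_s)a_s^2+\mathcal E_s(a).\tag{17}
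$$

If $\mathcal E_s(a)=0$, the first sum in (7) forces $a$ to be constant, by Assumption 2. The second sum then forces $a=0$. Thus $\mathcal E_s$ is positive definite and $\kappa_s>0$. It follows that the smallest eigenvalue of the form (17) has the sign of $2\nu_s+\kappa_s-\rho_s$. This proves item 1.

For item 2, take $v_{tt}=1$ and $v_{ts}=1/2$ for $s\ne t$. Then $q_t(v)=\nu_t-\rho_t/4<0$, and Lemma 2 applies.

For item 3, $\pi$ is uniform and $\omega$ is symmetric. When $a_s=1$,

$$
\mathcal E_s(a)\ge\sum_u\omega_{su}\big[(a_u-1)^2+a_u^2\big]\ge\pi_s\rho_s/2.
$$

Hence $\kappa_s\ge\rho_s/2$, and item 1 applies.

For item 4, the objective in (5) is concave in $\lambda$ and invariant under the group. Averaging over the group shows that the uniform vector is optimal. That vector equals $\pi$, so (17) determines the sign of $m$. On the directed ring, (7) describes $T$ equal conductances in series, which gives $\kappa_s=\rho/T$. Solving $\rho=2\nu+\rho/T$ gives the stated rate. ∎

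## Appendix D: Proof of Theorem 4

*Part (a).* Let $Z^\circ$ have $z_t^\circ=x^\circ$ for every $t$. Then $\mathcal LZ^\circ=0$, the own blocks of $R(Z^\circ)$ vanish, and its other blocks equal $-g_{ts}(x^\circ)$. Inequality (9) gives $m\|Z^\circ-Z^\star\|\le\|g(x^\circ)\|$. In a two-team zero-sum game, $g_{ts}(x^\circ)=-\nabla_sJ^{(s)}(x^\circ)=0$.

*Part (b).* Put $e_{ts}=z_{ts}^\star-x_s^\star$, so that $e_{tt}=0$. The equation $R(Z^\star)=0$ says that $x_t^\star$ minimizes $J^{(t)}(\cdot,z^\star_{t,-t})$ and that $\nabla_sJ^{(t)}(z_t^\star)=(\mathcal Le)_{ts}$ for $s\ne t$. Applying concavity twice gives

$$
\begin{aligned}
J^{(t)}(x^\star)&\le J^{(t)}(z_t^\star)-\sum_{s\ne t}\langle(\mathcal Le)_{ts},e_{ts}\rangle,\\
J^{(t)}(z_t^\star)&\le J^{(t)}(x_t^+,z^\star_{t,-t})\le J^{(t)}(x_t^+,x^\star_{-t})+\sum_{s\ne t}\langle g_{ts},e_{ts}\rangle.
\end{aligned}
$$

Therefore

$$
\mathrm{Gap}_t(x^\star)\le\sum_{s\ne t}\langle g_{ts}-(\mathcal Le)_{ts},e_{ts}\rangle.\tag{18}
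$$

Since $\gamma_t=0$ and $e_{tt}=0$, definition (5) gives $\langle\mathcal Le,e\rangle_\lambda\ge m\|e\|^2$. Summing (18) with weights $\lambda_t$ and maximizing over $e$ proves the first bound. For direct links, $(\mathcal Le)_{ts}=\rho_{ts}e_{ts}$, and maximizing each term of (18) proves (8).

*Part (c).* Take an instance of Fact 1. Put $v=y=(1,1)^\top$, $b_1=(1,-1)^\top$ and $b_2=-b_1$. Lemma 4 gives $h_t$ with $\nabla h_t(v\otimes w)=b_t\otimes V_t(w)$. Define

$$
J^{(t)}(x)=\|x_t\|^2-2\langle x_1,x_2\rangle-\tfrac12\|x_{-t}\|^2+\eta h_t(x).
$$

The quadratic part has Hessian norm $3$, so this game lies in $\mathcal G(d,4)$ for a small absolute constant $\eta$. Its Nash equilibria are the zeros of $\Phi(x)=\mathrm{col}_t\{\nabla_tJ^{(t)}(x)\}$. This map has the form required by Lemma 5, with

$$
K=\begin{bmatrix}2&-2\\-2&2\end{bmatrix},\qquad\Psi=\mathrm{col}\{\nabla_1h_1,\nabla_2h_2\}.
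$$

In particular, a Nash equilibrium exists.

Smoothness gives $\|\nabla_tJ^{(t)}(x)\|^2\le8\,\mathrm{Gap}_t(x)$. Strong convexity gives $\|x_t^+\|\le\|\nabla_tJ^{(t)}(0,x_{-t})\|\le1+4\|x\|$, and hence $\|g_t(x)\|\le C(1+\|x\|)$. Any profile meeting the stated gap bound therefore satisfies

$$
\|\Phi(x)\|\le C\sqrt{c_0}\,(1+\|x\|).
$$

Choose $c_0$ so that $C\sqrt{c_0}\le\eta^2$. Lemma 5 then gives $\|V(x_1)\|\le C\eta\le\varepsilon_0/2$, provided $\eta$ was chosen small enough. The reduction to Fact 1 ends as in Appendix B. ∎
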